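# Testing Eigenvalue Multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many observations are needed to show that a covariance matrix has more than $r$ distinct eigenvalues, or to reject a given partition of its eigenvalues into $r$ groups? For centred normal data with unknown eigenvectors, we answer this question for every covariance matrix in every dimension $q$, up to a factor polynomial in $r$ and in the reciprocal of the error probability. No condition is placed on the multiplicities, the eigenvalue gaps or the ratio of dimension to sample size. The answer depends on a ratio of characteristic polynomials, and one test attains it against all alternatives at once. In particular, for fixed $r<q$ and small $\delta$, the minimax sample size for detecting a relative Frobenius distance $\delta$ from the matrices with at most $r$ distinct eigenvalues has order $q^{1-1/r}/\delta^2$.

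## 1. Introduction and Motivation

A multi-spike covariance model divides the principal component roots into groups of equal roots. The elasso of Tyler and Yi (2018) produces a hierarchy of such models from the data. Its authors suggest choosing among them by testing, and they point out the obstacle. The classical tests (Anderson, 1963) are justified for fixed dimension, and their accuracy depends on the unknown gaps between the groups.

Optimal tests in high dimensions are known mainly for a spherical or fully specified null spectrum. Cai and Ma (2013) find the minimax rate for testing $\Sigma=I$. Onatski, Moreira and Hallin (2013) find the power envelope of sphericity tests against a spike, and Dobriban (2017) finds the best linear spectral statistic for a given null spectrum.

For several groups, there are tests for equality of the smallest roots (Schott, 2006) and estimators of the roots and their weights (Mestre, 2008; Bai, Chen and Yao, 2010; Yao, Kammoun and Najim, 2012). The closest work selects or tests the number of groups (Chen, Delyon and Yao, 2011; Qin and Li, 2016). These results are asymptotic. To our knowledge, they neither control the level uniformly over the null hypothesis nor come with matching lower bounds. Uniformity matters because the null hypothesis contains matrices whose groups nearly coincide, and these can imitate matrices with more groups.

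We determine the required sample size separately for each alternative $\Sigma$, for normal data and any hypothesis on the spectrum that allows at most $r$ distinct roots. The upper and lower bounds differ by a factor that depends only on $r$ and the error probability.

One consequence is the minimax rate $q^{1-1/r}/\delta^2$ for testing the number of groups. For $r=1$ this agrees with the rate of Cai and Ma. The same power of $q$ appears in the sample size that Kong and Valiant (2017) use to estimate the spectral moment of order $2r$. Related moment-matching phenomena occur for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). Fanizza, O'Donnell and Wadhwa (2026) prove indistinguishability results for the spectra of quantum states by a different method.

Section 2 states the main theorem. Section 3 constructs the test, and section 4 gives the lower bound. Explicit rates are derived in section 5, and section 6 has an example and a discussion. The proofs are collected in an appendix.

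## 2. The sample size needed to reject a model

Let $X$ be a $q\times n$ matrix with independent $N_q(0,\Sigma)$ columns, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_q>0$. Let $\mathcal M_r$ be the set of positive definite matrices of order $q$ with at most $r$ distinct eigenvalues.

A *hypothesis* is a nonempty Borel set $\mathcal H\subset\mathcal M_r$ that is invariant under orthogonal conjugation. Examples are $\mathcal M_r$ itself, the model given by a partition into $r$ groups, and equality of the $q-r+1$ smallest roots. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

For complex $\omega$, put
$$\chi(\omega)=\prod_{i=1}^q(\omega-\lambda_i),\qquad V(\omega)=\sum_{i=1}^q\frac{\lambda_i^2}{|\omega-\lambda_i|^2}.$$
Write $\chi_0$ and $V_0$ for the same functions of a second matrix $\Sigma_0$. The level set $V=n$ is familiar from the description of the limiting sample spectrum (Silverstein and Choi, 1995). Define
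$$N(\Sigma,\Sigma_0)=1\vee\inf\left\{V_0(\omega):\ \chi_0(\omega)\neq0,\ \left|\frac{\chi(\omega)}{\chi_0(\omega)}-1\right|>\frac12\right\},\tag{1}$$
with $\inf\emptyset=\infty$, and let $N(\Sigma,\mathcal H)=\sup_{\Sigma_0\in\mathcal H}N(\Sigma,\Sigma_0)$.

For instance, let $\Sigma_0=I$ and let $\Sigma$ differ from it by one root $1+\gamma$. Then $N=1\vee q/(4\gamma^2)$, which is the usual order for detecting a spike.

**Theorem 2.1.** *Let $n,q,r\ge1$ and $0<\alpha<1/3$, and let $\mathcal H\subset\mathcal M_r$ be a hypothesis.*

*a) The test of section 3 has level $\alpha$ on $\mathcal H$. Its power is at least $1-\alpha$ at every $\Sigma>0$ for which*
$$n\ge Cr^2\alpha^{-1}N(\Sigma,\mathcal H).$$

*b) If $\Sigma>0$ satisfies*
$$n\le c\,r^{-7}\alpha^2N(\Sigma,\mathcal H),$$
*then every level $\alpha$ test of $\mathcal H$ has power at most $2\alpha$ at $O\Sigma O^{\mathrm T}$, on average over Haar distributed orthogonal $O$.*

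The average in part (b) expresses that the eigenvectors are unknown. For an orthogonally invariant test, the bound holds at $\Sigma$ itself.

## 3. A test based on the characteristic polynomial

Let $G=X^{\mathrm T}X$, and let $d_1\ge\dots\ge d_n$ be the eigenvalues of $G/n$. The nonzero ones are the nonzero sample roots. Write $e_j$ for the elementary symmetric polynomial of degree $j$, and $(n)_j=n(n-1)\cdots(n-j+1)$. Put $a=0$ if $q\le n$, and $a=d_{\lceil n/2\rceil}$ if $q>n$. We estimate $\chi$ by
$$\widehat\chi(\omega)=\omega^q\exp(-na/\omega)\sum_{j=0}^n\frac{n^j}{(n)_j}\,e_j(d_1-a,\dots,d_n-a)\,(-\omega)^{-j}.\tag{2}$$

For $q\le n$, this polynomial is built from the classical unbiased estimators of $e_j(\lambda)$. It is a finite free deconvolution in the sense of Marcus, Spielman and Srivastava (2022). Its *relative* error can be computed exactly. Put $b_i(\omega)=\lambda_i/(\lambda_i-\omega)$, so that $V=\|b\|^2$.

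**Lemma 3.1.** *If $q\le n$ and $\chi(\omega)\ne0$, then $E\widehat\chi(\omega)=\chi(\omega)$ and*
$$E\left|\frac{\widehat\chi(\omega)}{\chi(\omega)}-1\right|^2=\sum_{j=1}^q\frac{(j+1)!}{(n)_j}\,e_j\big(|b_1(\omega)|^2,\dots,|b_q(\omega)|^2\big).$$

The proof uses the decomposition of Hoeffding (1948). A similar expansion in orthogonal minors is used for matrices with independent entries by Bordenave, Chafaï and García-Zelada (2022).

Thus $\widehat\chi$ is accurate wherever $V$ is small compared with $n$, whatever the scales of the roots. The next lemma makes this uniform in $\omega$ and covers $q>n$. For an eigenvalue $x$ of $\Sigma$ and a threshold $t$, let
$$\Gamma(x)=\Big\{\omega:\ V(\omega)\le t,\ \ \min_i|\omega-\lambda_i|\ge\tfrac12|\omega-x|\Big\}.$$

**Lemma 3.2.** *There is an absolute constant $C_1\ge1$ such that, for all $n,q,\Sigma,x$ and $1\le t\le n$,*
$$P\Big(\sup_{\Gamma(x)}|\widehat\chi/\chi-1|>1/10\Big)\le C_1t/n.$$

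Now fix $t=\alpha n/(3C_1r)$ and define
$$\mathcal C_r=\big\{\Sigma_0\in\mathcal M_r:\ |\widehat\chi(\omega)/\chi_0(\omega)-1|\le1/10\ \text{ whenever }V_0(\omega)\le t\big\}.$$
If $t<1$, set $\mathcal C_r=\mathcal M_r$ instead. The test rejects $\mathcal H$ when $\mathcal C_r\cap\mathcal H$ is empty.

**Theorem 3.1.** *For every $\Sigma>0$, the following statements hold together with probability at least $1-\alpha$.*

*a) If $\Sigma\in\mathcal M_r$, then $\Sigma\in\mathcal C_r$.*

*b) Every $\Sigma_0\in\mathcal C_r$ satisfies $N(\Sigma,\Sigma_0)\ge t/(3000r)$.*

## 4. A matching lower bound

The matrix $G$ is a maximal invariant under rotations of the data. Let $P^n_\Sigma$ be its law.

**Theorem 4.1.** *For all $n,q,r$, all $\Sigma>0$ and all $\Sigma_0\in\mathcal M_r$,*
$$\|P^n_\Sigma-P^n_{\Sigma_0}\|_{\mathrm{TV}}\le Cr^2\sqrt{\frac{n+r^3}{N(\Sigma,\Sigma_0)}}.$$

The proof treats one block of $m$ roots at a time. Let $z_1,\dots,z_m$ be independent $N_n(0,I)$ vectors, and put $H_i=z_iz_i^{\mathrm T}-I$. For a measurable function $\phi$ with values in $[0,1]$, consider the power function
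$$F(\lambda)=E\,\phi\Big(\sum_{i=1}^m\lambda_iz_iz_i^{\mathrm T}\Big),\qquad\lambda\in(0,\infty)^m.$$
For a nonempty index set $T$ on which the $\lambda_i$ are distinct, form the divided difference of the gradient,
$$u[T]=\sum_{i\in T}\frac{\partial F/\partial\lambda_i}{\prod_{l\in T\setminus\{i\}}(\lambda_i-\lambda_l)}.$$
A set used as a subscript on a vector denotes a product, so that $\lambda_T=\prod_{i\in T}\lambda_i$.

**Lemma 4.1.** *For any order of the factors,*
$$u[T]=\frac1{2\lambda_T}E\Big[\phi\cdot\operatorname{tr}\prod_{i\in T}H_i\Big].\tag{3}$$
*This formula extends $u[T]$ continuously to tied roots. For every $l\ge1$,*
$$\sum_{|U|=l}\lambda_U^2\,u[U]^2\le\frac{\{4(n+l)\}^l}{l!}.\tag{4}$$

Inequality (4) controls the divided differences on average. Interpolation at random nodes turns it into a bound for each of them.

**Lemma 4.2.** *Let $\tau^2=\sum\lambda_i^2$, $D=\max\lambda_i-\min\lambda_i$ and $|T|=j$. There is an absolute constant $c_0>0$ such that, if $j^3\le n$ and $jD\sqrt n\le c_0\tau$, then $|u[T]|\le(C\sqrt n/\tau)^j$.*

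The next lemma divides the two spectra into blocks to which this bound applies.

**Lemma 4.3.** *Let $\Sigma_0\in\mathcal M_r$ have ordered roots $\lambda_i^0$, and suppose $N=N(\Sigma,\Sigma_0)$ satisfies $200r^2\le N<\infty$. Then $\{1,\dots,q\}$ splits into consecutive blocks, without separating equal roots of either matrix, such that each block $B$ has the following properties. Put $\tau_0^2=\sum_B(\lambda_i^0)^2$. There are a real $x_0$ and $0<\rho\le r\tau_0\sqrt{2/N}$ such that the roots of both matrices in $B$ lie within $\rho$ of $x_0$, and every polynomial $f$ satisfies*
$$\Big|\sum_{i\in B}\{f(\lambda_i)-f(\lambda_i^0)\}\Big|\le\rho\max_{|\omega-x_0|\le\rho}|f'(\omega)|.\tag{5}$$
*Moreover, $\sum_B\lambda_i^2\ge\tau_0^2/2$.*

Within a block, one spectrum is deformed into the other by moving $j$ roots at a time while holding the first $j-1$ power sums fixed. For $j=2$ these moves are the transfers of Hardy, Littlewood and Pólya (1934). The geometry of fixed power sums is studied by Kostov (1989).

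**Lemma 4.4.** *Let $J$ be a compact interval and $\lambda,\lambda^0\in J^m$. Suppose their power sums of orders below $j$ agree, and that $\sum\lambda_i^j-\sum(\lambda_i^0)^j$ has sign $\sigma\in\{-1,1\}$. Then there is a set $T$ of $j$ indices such that, for all small $\theta>0$, the polynomial $\prod_{i\in T}(x-\lambda_i)+\sigma\theta$ has $j$ distinct zeros in $J$.*

## 5. Some explicit rates

### 5.1 The number of distinct roots

For a block $B$ of consecutive roots of $\Sigma$, let $\tau_B^2$ be their sum of squares and $D_B$ their range. Put
$$\kappa_k(B)=\min_P\Big\{\sum_{i\in B}P(\lambda_i)^2\Big\}^{1/k},$$
where $P$ runs over real monic polynomials of degree $k$. When nonzero, $\kappa_k^k$ is a ratio of moment determinants of the kind used for mixtures by Lindsay (1989). Define
$$N_r^*(\Sigma)=\max\ \min_j\ \frac{\tau_{B_j}^2}{D_{B_j}^2+\kappa_{k_j}(B_j)}.$$
The maximum is over partitions into consecutive blocks $B_j$ and integers $k_j\ge1$ with $\sum k_j\le r$. A ratio with zero denominator is infinite.

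**Theorem 5.1.** *For every $\Sigma>0$,* $\ c\,r^{-2}N_r^*(\Sigma)\le N(\Sigma,\mathcal M_r)\le Cr^2N_r^*(\Sigma)$.

Let $\delta_r(\Sigma)=\inf_{\Sigma_0\in\mathcal M_r}\|\Sigma-\Sigma_0\|_F/\|\Sigma\|_F$.

**Corollary 5.1.** *Every $\Sigma>0$ satisfies $N_r^*(\Sigma)\le q^{1-1/r}/\delta_r(\Sigma)^2$. Suppose further that $q>r$, $0<\alpha<1/3$ and $0<\delta\le r^{-3/2}/8$. Let $n^*$ be the least $n$ for which some level $\alpha$ test of $\mathcal M_r$ has power at least $1-\alpha$ whenever $\delta_r(\Sigma)\ge\delta$. Then*
$$n^*\asymp q^{1-1/r}/\delta^2,$$
*with constants depending only on $r$ and $\alpha$.*

### 5.2 The multiplicities

**Corollary 5.2.** *Suppose $\Sigma$ has exactly $r\ge2$ distinct roots $\mu_1>\dots>\mu_r$, with multiplicities $m_1,\dots,m_r$. Let $\mathcal H$ consist of the matrices in $\mathcal M_r$ with any other sequence of multiplicities, and put*
$$M=\max_{k<r}\frac{m_k\mu_k^2+m_{k+1}\mu_{k+1}^2}{(\mu_k-\mu_{k+1})^2}.$$
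*Then $M/9\le N(\Sigma,\mathcal H)\le200r^2M$.*

For fixed $r$ and $\alpha$, a sample size of order $M$ is therefore necessary and sufficient to reject all wrong partitions with at most $r$ groups.

## 6. An example and concluding remarks

### 6.1 Three equal groups

Let $\Sigma$ have roots $1+\gamma$, $1$ and $1-\gamma$, each with multiplicity $q/3$, where $0<\gamma\le1/2$. For $r=1,2$ we have $\delta_r(\Sigma)\asymp\gamma$, so Corollary 5.1 bounds $N_r^*$ from above. A single block with $P(x)=(x-1)^r$ gives a matching lower bound. Together with Corollary 5.2, this yields three different sample sizes.

| Conclusion to be established | Order of the sample size |
|---|---|
| $\Sigma$ is not spherical | $1/\gamma^2$ |
| $\Sigma$ has at least three distinct roots | $\sqrt q/\gamma^2$ |
| The exact multiplicities, given at most three groups | $q/\gamma^2$ |

### 6.2 Discussion

The sets $\mathcal C_r$ can be used along an elasso path, by testing each model with the set that corresponds to its number of groups. By Theorem 3.1(a), the true partition is rejected with probability at most $\alpha$, even though the candidates were chosen from the same data.

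The results have several limits. They assume normality, and they give orders of magnitude with unoptimized constants. The factors in $r$ make them less informative when the number of groups grows quickly with $q$. Finally, the test involves a search over null spectra, and we make no claim about its computational cost.

## Appendix: Proofs and technical details

By invariance we take $\Sigma$ diagonal, so that $G=\sum_i\lambda_iz_iz_i^{\mathrm T}$ with independent $z_i\sim N_n(0,I)$. We often use the bound $(n)_j\ge(n/3)^j$ for $j\le n$.

### Proofs for section 3

*Proof of Lemma 3.1.* For later use, we allow any $q$ until the last step. For $|T|=j\le n$, let $W_T$ be the Gram determinant of $(z_i)_{i\in T}$ divided by $(n)_j$, with $W_\emptyset=1$. By Gram–Schmidt, the determinant is a product of independent chi-square variables with $n,\dots,n-j+1$ degrees of freedom. Also, integrating out $z_i$ turns $W_T$ into $W_{T\setminus\{i\}}$.

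Hence $\Delta_T=\sum_{U\subset T}(-1)^{|T\setminus U|}W_U$ has mean zero in each $z_i$, $i\in T$. The $\Delta_T$ are therefore orthogonal, and $W_T=\sum_{U\subset T}\Delta_U$. We have
$$EW_T^2=\frac{(n+1)(n+2)}{(n-j+1)(n-j+2)}=(n+1)(n+2)\int_0^1s^{n-j}(1-s)\,ds.$$
Möbius inversion of $EW_T^2=\sum_{U\subset T}E\Delta_U^2$ gives
$$E\Delta_T^2=(n+1)(n+2)\int_0^1s^{n-j}(1-s)^{j+1}ds=\frac{(j+1)!}{(n)_j}\le n+1.\tag{6}$$

Define
$$h(b)=\sum_{1\le|T|\le n}\Delta_Tb_T,\qquad\Psi(w)=\sum_{|T|\le n}\Delta_T\lambda_T(-w)^{|T|}\prod_{i\notin T}(1-\lambda_iw).$$
Then $\omega^q\Psi(1/\omega)=\chi(\omega)\{1+h(b(\omega))\}$. For $j\le n$, the coefficient of $(-w)^j$ in $\Psi$ is $\sum_{|T|=j}\lambda_TW_T$. By Cauchy–Binet this equals $n^je_j(d)/(n)_j$.

If $q\le n$, it follows that $\widehat\chi/\chi=1+h(b(\omega))$, and (6) proves the lemma. $\square$

*Proof of Lemma 3.2.* By enlarging $C_1$, we may assume that $t/n$ is below any given absolute constant.

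*Step 1: a maximal inequality for $h$.* By (6), $E|h(b)|^2\le\sum_{j\ge1}(j+1)(3\|b\|^2/n)^j$. So $h$ is a bounded holomorphic $L^2$-valued function on the ball $\|b\|^2\le n/4$, and $h(0)=0$. Cauchy's estimate gives
$$E|h(b)-h(b')|^2\le C\|b-b'\|^2/n\qquad\text{if }\|b\|^2,\|b'\|^2\le n/16.\tag{7}$$

Let $y_0>0$ be the distance from $x$ to the closed set $\Gamma(x)$. Put $y_l=2^ly_0$ and $s_i=\max(y_0,|\lambda_i-x|)$. Evaluating $V$ at a nearest point of $\Gamma(x)$ shows that $\sum\lambda_i^2/s_i^2\le4t$.

For $l\ge0$, set $\beta_i^l=\lambda_i/(\lambda_i-x)$ if $|\lambda_i-x|>y_l$, and $\beta_i^l=0$ otherwise. Then $h(\beta^l)$ is the conditional expectation of $h(\beta^0)$ given the $z_i$ with $|\lambda_i-x|>y_l$. Doob's inequality and (7) give
$$E\sup_l|h(\beta^l)|^2\le Ct/n.$$

Let $\Gamma_l$ be the part of $\Gamma(x)$ where $y_l\le|\omega-x|\le2y_l$. On its $y_l/4$-neighbourhood, $|\omega-\lambda_i|\ge c\max(y_l,s_i)$. Consequently, on that neighbourhood, $\|b(\omega)\|^2\le Ct$ and
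$$|b_i(\omega)-\beta_i^l|\le C\lambda_i\min(1/y_l,\ y_l/s_i^2).$$
The neighbourhood has area at most $Cy_l^2$. The sub-mean value inequality on discs of radius $y_l/4$, followed by (7), yields
$$E\sup_{\Gamma_l}|h(b(\omega))-h(\beta^l)|^2\le\frac Cn\sum_i\lambda_i^2\min(1/y_l,\ y_l/s_i^2)^2.$$
The sum over $l$ is at most $Cn^{-1}\sum\lambda_i^2/s_i^2\le Ct/n$. Thus $\sup_{\Gamma(x)}|h(b(\omega))|\le1/20$, except with probability $Ct/n$. This completes the proof when $q\le n$.

*Step 2: the truncation error when $q>n$.* Write $w=1/\omega$ and $A=na$. We have the identity
$$\frac{e_j(nd-A)}{(n)_j}=\sum_{i=0}^j\frac{(-A)^i}{i!}\,\frac{e_{j-i}(nd)}{(n)_{j-i}}.$$
So the sum in (2) is the Taylor polynomial of degree $n$ of $\exp(Aw)\Psi(w)$. Cauchy's coefficient bound gives
$$\left|\frac{\widehat\chi}{\chi}-1-h(b(\omega))\right|\le2^{-n}\,\frac{\max_{|w'|=2|w|}|\exp(Aw')\Psi(w')|}{|\exp(Aw)\prod_i(1-\lambda_iw)|}.\tag{8}$$

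Since $q>4t$, there is a unique $R>0$ with $\sum\min(1,\lambda_i^2/R^2)=4t$. The inequality $V(\omega)\ge\frac14\sum\min(1,\lambda_i^2/|\omega|^2)$ shows that $|w|\le1/R$ whenever $V(\omega)\le t$. Let $I_+$ index the roots above $R$, let $I_-$ index the others, and put $A_0=\sum_{I_-}\lambda_i$. Then $|I_+|\le4t$ and $\sum_{I_-}\lambda_i^2\le4tR^2$.

The matrix $\mathcal E=\sum_{I_-}\lambda_i(z_iz_i^{\mathrm T}-I)$ satisfies $E\|\mathcal E\|_F^2\le8n^2tR^2$. The matrix $G-A_0I-\mathcal E$ is positive semidefinite, with rank at most $4t\le n/8$. By interlacing, the median eigenvalue $A$ of $G$ satisfies $|A-A_0|\le2\|\mathcal E\|_F/\sqrt n$. Hence
$$|A-A_0|\le nR/10,\tag{9}$$
except with probability $Ct/n$.

For $U\subset I_+$, put
$$\Psi_U(w)=\exp(A_0w)\sum_{T\subset I_-,\ |T\cup U|\le n}\Delta_{T\cup U}\,\lambda_T(-w)^{|T|}\prod_{i\in I_-\setminus T}(1-\lambda_iw).$$
By (6), orthogonality and the inequality $|1-v|^2+|v|^2\le\exp(2|v|^2-2\operatorname{Re}v)$,
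$$E|\Psi_U(w)|^2\le(n+1)\exp(8tR^2|w|^2).$$
Let $Z=\sum_{U\subset I_+}\sup_{|w|\le2/R}|\Psi_U(w)|$. Cauchy's formula on $|w|=3/R$ gives $EZ\le C\sqrt n\exp(Ct)$. Grouping the terms of $\Psi$ by their indices in $I_+$ gives
$$|\exp(A_0w')\Psi(w')|\le Z\prod_{I_+}(1+\lambda_i|w'|),\qquad|w'|\le2/R.$$

Now suppose $V(\omega)\le t$, and put $v_i=\lambda_iw$, so that $|b_i|=|v_i|/|1-v_i|$. For $i\in I_+$,
$$\frac{1+2|v_i|}{|1-v_i|}\le1+3|b_i|\le4\exp(|b_i|^2).$$
For $i\in I_-$ we have $|v_i|\le1$ and $|\exp(-v_i)/(1-v_i)|\le\exp(C|b_i|^2)$. This follows from Taylor's formula if $|v_i|\le1/2$. Otherwise $|b_i|\ge1/4$, and the left side is at most $3(1+|b_i|)$.

On the event (9), the right side of (8) is therefore at most $2^{-n}\exp(0.3n+Ct)Z$, simultaneously for all such $\omega$. By Markov's inequality, this exceeds $1/20$ with probability at most $C\sqrt n\exp(Ct-0.39n)\le Ct/n$. $\square$

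*Proof of Theorem 3.1.* Both claims are trivial if $t<1$, so let $t\ge1$. Call an eigenvalue $x$ *good* if $|\widehat\chi/\chi-1|\le1/10$ on $\Gamma(x)$. We shall require at most $2r+1$ nonrandom eigenvalues to be good. By Lemma 3.2, this has probability at least $1-\alpha$.

Any $\omega$ with $V(\omega)\le t$ lies in $\Gamma(x)$ for a nearest eigenvalue $x$. If $\Sigma\in\mathcal M_r$, we require its distinct eigenvalues to be good, and (a) follows.

For (b), put $s=t/(200r)$. We may assume $s\ge3$, since $N\ge1$. Choose eigenvalues $x_1,x_2,\dots$ successively as follows. Given $x_j$, define $y_j>0$ by $V(x_j+\mathrm iy_j)=s$, and choose the next eigenvalue outside all the intervals $[x_l-y_l,x_l+y_l]$, $l\le j$. Stop when the intervals cover the spectrum or when $r+1$ eigenvalues have been chosen. We require all the $x_j$ to be good. Let $\Sigma_0\in\mathcal C_r$ be arbitrary.

*Comparison of $V$ and $V_0$.* We claim that at every point $\omega=x_j+\mathrm iy$ with $y>0$, and for $3\le v\le t/4$,
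$$\max(V,V_0)\ge v\quad\Longrightarrow\quad\min(V,V_0)\ge v/3.\tag{10}$$
Both functions decrease continuously to zero as $y$ increases. By raising $y$, we may assume that their maximum equals $v$.

The disc of radius $y/2$ about $\omega$ then lies in $\Gamma(x_j)\cap\{V_0\le t\}$. On this disc, $g=\log(\chi/\chi_0)$ satisfies $|g|\le-2\log0.9<1/4$. Hence $|g'(\omega)|\le1/(2y)$. Taking imaginary parts in $\lambda^2/(\omega-\lambda)=\omega^2/(\omega-\lambda)-\omega-\lambda$ gives
$$|V-V_0|=\frac{|\operatorname{Im}\{\omega^2g'(\omega)\}|}{y}\le\frac12\Big(1+\frac{x_j^2}{y^2}\Big)\le\frac{1+V}2.$$
Thus $v\le2\min(V,V_0)+1$, which proves (10).

*At most $r$ eigenvalues were chosen.* For a root $\mu$ of $\Sigma_0$ with multiplicity $m_\mu$, let $\rho_\mu^2=12rm_\mu\mu^2/t$. For small $y$, (10) gives $V_0(x_j+\mathrm iy)\ge t/12$. So $|x_j-\mu|\le\rho_\mu$ for some $\mu$.

If $r+1$ eigenvalues were chosen, two of them, say $x_j$ and $x_l$ with $j<l$, would share the same $\mu$. Then $y_j<|x_j-x_l|\le2\rho_\mu$, and
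$$V_0(x_j+\mathrm iy_j)\ge\frac{m_\mu\mu^2}{5\rho_\mu^2}=\frac t{60r}.$$
By (10) this forces $s\ge t/(180r)$, a contradiction. Hence at most $r$ intervals were chosen, and they cover the spectrum.

*Conclusion.* If $|\omega-x_j|\le2y_j$, then $V_0(\omega)\ge V_0(x_j+\mathrm iy_j)/5\ge s/15$, by (10). So a point with $V_0(\omega)<s/15$ lies outside all these discs.

For such a point, a root $\lambda_i$ in the $j$th interval satisfies $|\omega-\lambda_i|\ge|\omega-x_j|/2\ge y_j$. The squares of the roots in that interval sum to at most $2sy_j^2$. It follows that $V(\omega)\le2rs\le t$, and that $\omega\in\Gamma(x_j)$ for a nearest $x_j$. Therefore $|\chi/\chi_0-1|\le2/9$ at $\omega$. By (1), $N(\Sigma,\Sigma_0)\ge s/15=t/(3000r)$. $\square$

### Proofs for section 4

*Proof of Lemma 4.1.* For $|T|=1$, (3) is the usual score identity. Thus, for any $T$, both sides of (3) are integrals of $\phi$ against finite signed measures on the positive semidefinite cone. By uniqueness of Laplace transforms, it is enough to take $\phi(G)=\exp\{-\operatorname{tr}(\Xi G)/2\}$ with $\Xi\ge0$.

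Put $K(\lambda)=-\Xi(I+\lambda\Xi)^{-1}$. Tilting by $\phi$ leaves the $z_i$ independent and gives $H_i$ the mean $\lambda_iK(\lambda_i)$. So the right side of (3) is $\frac12F\operatorname{tr}\prod_TK(\lambda_i)$, and $\partial F/\partial\lambda_i=\frac12F\operatorname{tr}K(\lambda_i)$. The identity $K(\lambda)-K(\mu)=(\lambda-\mu)K(\lambda)K(\mu)$ shows that the divided difference of $K$ over $T$ is $\prod_TK(\lambda_i)$. This proves (3).

For $|U|=l$, let $Y_U$ be the average of $\operatorname{tr}\prod_UH_i$ over the $l!$ orders. The $Y_U$ are orthogonal, because the $H_i$ are independent and centred. By symmetry, $EY_U^2$ is the expectation of $Y_U$ times the trace in one fixed order.

Expand this expectation using $E(H_i)_{ab}(H_i)_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. An order, together with a choice of one of the two terms for each $i$, gives a perfect matching of the $2l$ index positions. Its contribution is $n^k$, where $k$ counts the loops it forms with the matching of the fixed trace. Each matching arises at most $2l$ times, since the matching and a starting position determine the order and the choices.

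By Wick's formula, the sum of $n^k$ over all matchings is $E\|z_1\|^{2l}\le(n+2l)^l$. Hence $EY_U^2\le2l(n+2l)^l/l!$. Since $2\lambda_Uu[U]=E\phi Y_U$, Bessel's inequality gives (4). $\square$

*Proof of Lemma 4.2.* Scale so that $\tau=1$. Take distinct indices $i_1,\dots,i_L$, and put $U_l=\{i_1,\dots,i_l\}$ and $\pi_l(x)=\prod_{i\in U_l}(x-\lambda_i)$. Square brackets denote divided differences at the indicated roots. Newton's interpolation formula gives
$$u[T]=\sum_{l=j}^Lu[U_l]\,\pi_{l-1}[T]+\mathcal R.\tag{11}$$
If $L=m$, then $\mathcal R=0$. If instead $U_L$ is disjoint from $T=\{k_1,\dots,k_j\}$, the Leibniz rule gives
$$\mathcal R=\sum_{s=1}^ju[U_L\cup\{k_1,\dots,k_s\}]\ \pi_L[\{k_s,\dots,k_j\}].$$
These identities extend to ties by continuity. A divided difference of $\pi_l$ at $s$ roots has modulus at most $\binom l{s-1}D^{l-s+1}$.

We shall choose the indices at random so that
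$$P(U_l=U)\le12^l\,l!\,\lambda_U^2\quad\text{for all }U\text{ and }l\le L,\qquad D\sqrt{n+L}\le1/60.\tag{12}$$
Then (4) gives $E|u[U_l]|\le(7\sqrt{n+l})^l$. Since $j\le n$, we have $(n+l)^{j/2}\le n^{j/2}\exp(l/2)$. So the sum in (11) has expected modulus at most
$$\sum_{l=j}^L(14\sqrt{n+l})^lD^{l-j}\le(C\sqrt n)^j.\tag{13}$$

*Case 1: $D\le\max\lambda_i/300$.* Here $\lambda_i^2\ge1/(4m)$ and $D\sqrt m\le1/150$. For small $c_0$, a uniformly random ordering of all $L=m$ indices satisfies (12). Then (13) proves the lemma.

*Case 2: $D>\max\lambda_i/300$.* Now all roots lie in $(0,\Lambda]$, where $\Lambda=300c_0/(j\sqrt n)$. We use $\Lambda$ in place of $D$. To handle very small roots in $T$, we first show that
$$|\partial u[T]/\partial\lambda_i|\le(2n)^{C_0j},\qquad i\in T,\tag{14}$$
when the roots in $T$ vary over $(0,\Lambda]$ and the others stay fixed. Here $C_0$ is absolute and does not depend on the small constant $c_0$.

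Consider a group of $n+6$ roots with minimum $\mu$, and let $Q$ be the diagonal matrix of their reciprocals. By polar decomposition, $\sum\lambda_iz_iz_i^{\mathrm T}$ over this group has density proportional to
$$\det(A)^{5/2}\int\exp\{-\operatorname{tr}(O^{\mathrm T}QOA)/2\}\,dO,\qquad A>0,$$
where $O$ runs over $(n+6)\times n$ matrices with orthonormal columns. Extended by zero, this density is continuously differentiable. Its logarithmic derivative in the entry $A_{ab}$ has modulus at most $5|(A^{-1})_{ab}|+1/\mu$.

Since $A\ge\mu\sum z_iz_i^{\mathrm T}$, each diagonal entry of $\mu A^{-1}$ is bounded by the reciprocal of a chi-square variable with seven degrees of freedom. So this score has mean zero and $L^2$ norm at most $C/\mu$. For a sum over independent groups with minima $\mu_g$, average their scores with weights proportional to $\mu_g^2$, as in Stam (1959). It follows that each first derivative of the density of the sum has $L^1$ norm at most $C(\sum\mu_g^2)^{-1/2}$.

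Sort the roots outside $T$ in decreasing order and cut them into groups of $n+6$, ignoring an incomplete last group. Each minimum bounds all later roots, so
$$(n+6)\sum_g\mu_g^2\ge1-(j+n+6)\Lambda^2\ge1/2.$$
Deal the groups cyclically into $2j+2$ families. For small $c_0$, each family has
$$\sum\mu_g^2\ge\frac1{2(n+6)(2j+2)}-\Lambda^2\ge\frac c{nj}.$$
Put $\widetilde\phi(A)=E\phi(A+\sum_{i\notin T}\lambda_iz_iz_i^{\mathrm T})$. Placing one derivative on each family shows that the partial derivatives of $\widetilde\phi$ of order $s\le2j+2$ are bounded by $(Cn)^s$.

Let $\xi_i=\sqrt{\lambda_i}z_i$. Gaussian integration by parts in (3) replaces $H_i/\lambda_i$ by the Hessian in $\xi_i$, and differentiation in $\lambda_i$ adds half a Laplacian. Thus $4\,\partial u[T]/\partial\lambda_i$ is a sum of $n^{j+1}$ expected derivatives of order $2j+2$ of $\widetilde\phi(\sum_{l\in T}\xi_l\xi_l^{\mathrm T})$. By the chain rule and normal moment bounds, each is at most $(Cnj)^{Cj}$. Since $j\le n$, this proves (14).

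Put $\varepsilon=\Lambda(2n)^{-C_0j}$, and raise to $\varepsilon$ any root in $T$ that is smaller. By (14), this changes $u[T]$ by at most $j\Lambda\le1$.

Now draw $L=2n$ indices outside $T$ successively, without replacement, with probabilities proportional to $\lambda_i^2$. The remaining weight is always at least $1-3n\Lambda^2\ge1/2$, so (12) and (13) hold. By (4),
$$E\,|u[U_L\cup\{k_1,\dots,k_s\}]|\le\varepsilon^{-s}(C\sqrt n)^{L+s}.$$
Using $j^3\le n$ and $L-j\ge n$, we obtain
$$E|\mathcal R|\le j\,2^L(C\Lambda\sqrt n)^{L-j}(C\sqrt n)^{2j}(2n)^{C_0j^2}\le(C'c_0)^n,$$
where $C'$ is absolute. This is at most one if $c_0$ is small enough. Together with (11) and (13), it proves the lemma. $\square$

*Proof of Lemma 4.3.* About each distinct root $\mu$ of $\Sigma_0$, of multiplicity $m_\mu$, draw the open disc of radius $\mu\sqrt{2rm_\mu/N}$. Outside these discs $V_0\le N/2$, and hence $|\chi/\chi_0-1|\le1/2$.

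Consider a connected component of the union of the discs. Let $\rho$ be the sum of its radii and $x_0$ the midpoint of its real section. The component lies within $\rho$ of $x_0$, and its boundary has length at most $2\pi\rho$. By Rouché's theorem, it contains equally many roots of $\Sigma$ and $\Sigma_0$. The components therefore define the blocks. Cauchy–Schwarz gives $\rho\le r\tau_0\sqrt{2/N}\le\tau_0/10$.

On the boundary, $g=\log(\chi/\chi_0)$ is single valued and $|g|\le\log2$. The difference in (5) equals $-(2\pi\mathrm i)^{-1}\oint f'g\,d\omega$, which proves (5). Taking $f(x)=x^2$ and using $|x_0|\le\tau_0+\rho$ gives the last claim. $\square$

*Proof of Lemma 4.4.* Sort both vectors in decreasing order. Suppose the nonzero differences $\lambda_i-\lambda_i^0$ form $v$ runs of constant sign, the first with sign $\sigma'$. The open intervals between $\lambda_i$ and $\lambda_i^0$ in one run lie above those in the next run. Placing a zero between consecutive runs gives a monic polynomial $g$ of degree $v-1$ with
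$$\sigma'\sum_i\int_{\lambda_i^0}^{\lambda_i}g(x)\,dx>0.$$
The sum of integrals vanishes if $v<j$, and has sign $\sigma$ if $v=j$. So either $v>j$, or $v=j$ and $\sigma'=\sigma$. In both cases there are indices $i_1<\dots<i_j$ such that $\lambda_{i_l}-\lambda^0_{i_l}$ has sign $\sigma(-1)^{l-1}$. Let $T$ be this set, and put $\pi(x)=\prod_T(x-\lambda_i)$.

If the $l$th sign is positive and $l<j$, then $\lambda_{i_l}>\lambda_{i_l}^0\ge\lambda^0_{i_{l+1}}>\lambda_{i_{l+1}}$. So $\pi$ has only simple and double zeros, and $\sigma\pi\le0$ near each double zero.

Adding $\sigma\theta$ splits each double zero into two real zeros, one on each side. It moves a simple zero $\lambda_{i_l}$ in the direction $\sigma(-1)^l$. Thus each $\lambda_{i_l}$ moves towards $\lambda_{i_l}^0$, and it stays in $J$ for small $\theta$. $\square$

*Proof of Theorem 4.1.* If $N=\infty$, then $\chi/\chi_0$ has no poles and the spectra agree. Additional observations cannot decrease the total variation distance, so we may replace $n$ by $\max(n,8r^3)$. It then suffices to prove the bound $Cr^2\sqrt{n/N}$ when $r^2\sqrt{n/N}$ is below a small absolute constant.

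The at most $r$ blocks of Lemma 4.3 contribute independent summands to $G$. So it is enough to show, for one block and any $\phi$, that
$$|F(\lambda)-F(\lambda^0)|\le C\rho\sqrt n/\tau_0.\tag{15}$$
Suppose $\lambda^0$ takes $k$ distinct values in this block. Let $J\subset(0,\infty)$ be the convex hull of the entries of both vectors. Put $p_l(\lambda)=l^{-1}\sum(\lambda_i-x_0)^l$. By (5), $|p_l(\lambda)-p_l(\lambda^0)|\le\rho^l$.

We modify $\lambda$ in stages $j=1,\dots,2k$. At the start of stage $j$, the values $p_1,\dots,p_{j-1}$ agree with those of $\lambda^0$. Let $\varepsilon_j$ be the modulus and $\sigma$ the sign of the discrepancy in $p_j$. If $\varepsilon_j=0$, there is nothing to do.

Otherwise, replace the roots indexed by the set $T$ of Lemma 4.4 by the zeros of the perturbed polynomial. For $\theta>0$ they satisfy
$$\frac{d\lambda_i}{d\theta}=\frac{-\sigma}{\prod_{l\in T\setminus\{i\}}(\lambda_i-\lambda_l)}.$$
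So the derivative of any smooth function of $\lambda$ is $-\sigma$ times the divided difference of its gradient. In particular,
$$\frac{dp_l}{d\theta}=0\ \ (l<j),\qquad\frac{dp_j}{d\theta}=-\sigma,\qquad\Big|\frac{dp_l}{d\theta}\Big|\le\binom{l-1}{j-1}\rho^{l-j}\ \ (l>j).\tag{16}$$

By (16), the discrepancies in $p_1$ and $p_2$ never exceed $\rho$ and $2\rho^2$ at any stage. Hence
$$\Big|\sum\lambda_i^2-\tau_0^2\Big|\le4\rho^2+2\rho|x_0|\le\tau_0^2/2$$
throughout. Since $j\le2r$ and $D\le2\rho$, Lemma 4.2 applies. It gives
$$|dF/d\theta|=|u[T]|\le K^j,\qquad K=C\sqrt n/\tau_0.\tag{17}$$

To see that the stage can be completed, let $\lambda$ be its starting vector. Consider the pairs $(\lambda',\theta)\in J^m\times[0,\varepsilon_j]$ for which the increments of $p_1,\dots,p_{2k}$ and $F$ from $\lambda$ to $\lambda'$ obey the relations (16) and (17) integrated over a length $\theta$. This set is compact and contains $(\lambda,0)$. If its largest $\theta$ were below $\varepsilon_j$, Lemma 4.4 would supply a further move and a larger $\theta$. So $\theta=\varepsilon_j$ is attained. The stage therefore matches $p_j$ and changes $F$ by at most $K^j\varepsilon_j$.

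By (16),
$$\varepsilon_l\le\rho^l+\sum_{j<l}\binom{l-1}{j-1}\rho^{l-j}\varepsilon_j.$$
Induction, using $\sum_{i\ge1}2^{-i}/i!<0.65$, gives
$$\varepsilon_l\le2^{l-1}(l-1)!\,\rho^l\le\rho(4k\rho)^{l-1}.$$
Our smallness assumption gives $4k\rho K\le1/2$. So the total change in $F$ is at most $2K\rho$.

The final vector $\lambda'$ has the same first $2k$ power sums as $\lambda^0$. Let $P$ be the monic polynomial of degree $k$ that vanishes at the values of $\lambda^0$. Then $\sum P(\lambda_i')^2=0$, so $\lambda'$ takes only those values. Lagrange polynomials of degree $k-1$ show that the multiplicities also agree. Since $F$ is symmetric, $F(\lambda')=F(\lambda^0)$. This proves (15). $\square$

### Proof for section 2

*Proof of Theorem 2.1.* Part (a) follows from Theorem 3.1, since its condition ensures that $N(\Sigma,\mathcal H)<t/(3000r)$.

For (b), let $\varphi$ be a level $\alpha$ test. Its average $\int\varphi(OX)\,dO$ is a function of $G$ and also has level $\alpha$. The expectation of this average under $\Sigma$ is the average power of $\varphi$. By Theorem 4.1, it is at most $\alpha+Cr^{7/2}\sqrt{n/N(\Sigma,\Sigma_0)}$ for every $\Sigma_0\in\mathcal H$. Now take the infimum over $\Sigma_0$. $\square$

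### Proofs for section 5

*Proof of Theorem 5.1.* If $\Sigma\in\mathcal M_r$, both quantities are infinite, so suppose otherwise. A single block with $k=1$ shows that $N_r^*\ge1/2$. For the upper bound, we may therefore take $\Sigma_0\in\mathcal M_r$ with $N=N(\Sigma,\Sigma_0)\ge200r^2$.

In a block $B$ of Lemma 4.3, let $P$ be the monic polynomial whose zeros are the $k$ distinct roots of $\Sigma_0$. By (5), $\sum_BP(\lambda_i)^2\le k(2\rho)^{2k}$. Hence $\kappa_k(B)\le8\rho^2$, while $D_B\le2\rho$. So
$$\frac{\tau_B^2}{D_B^2+\kappa_k(B)}\ge\frac{\tau_0^2}{24\rho^2}\ge\frac N{48r^2}.\tag{18}$$
The values of $k$ sum to at most $r$, which proves the upper bound.

For the lower bound we may assume $N_r^*\ge100r^2$, since $N\ge1$. Take maximizing blocks, and put $\ell_j^2=D_{B_j}^2+\kappa_{k_j}(B_j)$. Keep $B_j$ unchanged if it has at most $k_j$ distinct roots.

Otherwise, take the $k_j$-point Gauss quadrature of the counting measure of the block. Its nodes are the zeros of the minimizing polynomial $P$, and they lie in the convex hull $J_j$ of the block. Round its weights to nonnegative integers with the same sum, changing each by at most one. Using these as multiplicities defines a matrix $\Sigma_0\in\mathcal M_r$.

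The quadrature error formula and the rounding give, for smooth $f$,
$$\Big|\sum_{B_j}\{f(\lambda_i)-f(\lambda_i^0)\}\Big|\le\ell_j^{2k_j}\sup_{J_j}\frac{|f^{(2k_j)}|}{(2k_j)!}+k_j\ell_j\sup_{J_j}|f'|.$$
With $f(x)=x^2$, this shows that the new block has sum of squares at least $\tau_{B_j}^2/2$.

Suppose $\omega$ is farther than $10r\ell_j$ from $J_j$ for every $j$. Taking $f(x)=\log(\omega-x)$ shows that $\chi/\chi_0$ has a logarithm of modulus at most $0.11$, so $\omega$ does not enter the infimum in (1). At any other $\omega$, some $j$ gives
$$V_0(\omega)\ge\frac{\tau_{B_j}^2}{2(11r\ell_j)^2}\ge\frac{N_r^*}{242r^2}.$$
This proves the lower bound. $\square$

*Proof of Corollary 5.1.* Take maximizing blocks and minimizing polynomials $P_j$, whose zeros may be chosen real and positive. Move each root to the nearest zero of its polynomial. The resulting matrix $\Sigma_0$ lies in $\mathcal M_r$. By Hölder's inequality,
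$$\|\Sigma-\Sigma_0\|_F^2\le\sum_j\sum_{i\in B_j}|P_j(\lambda_i)|^{2/k_j}\le\sum_j|B_j|^{1-1/k_j}\kappa_{k_j}(B_j)\le\frac{q^{1-1/r}\|\Sigma\|_F^2}{N_r^*}.$$
This proves the first claim. Theorems 5.1 and 2.1(a) then give the upper bound on $n^*$.

For the lower bound, put $\gamma=8r^{3/2}\delta\le1$, and let $\Sigma$ have roots $1+\gamma i/q$, $i=1,\dots,q$. Any division of these roots into at most $r$ groups has a group of size $m\ge\max(2,q/r)$. Its sum of squared deviations from any point is at least
$$\frac{\gamma^2(m^3-m)}{12q^2}\ge\frac{q\gamma^2}{16r^3}.$$
Since $\|\Sigma\|_F^2\le4q$, the Hoffman–Wielandt inequality gives $\delta_r(\Sigma)\ge\delta$.

A single block with $P(x)=(x-1)^r$ gives $N_r^*\ge q^{1-1/r}/(2\gamma^2)$. Theorems 5.1 and 2.1(b) complete the proof, because $2\alpha<1-\alpha$. $\square$

*Proof of Corollary 5.2.* Let $k$ attain $M$, and put $g=\mu_k-\mu_{k+1}$. Obtain $\Sigma_0\in\mathcal H$ by raising one root from $\mu_{k+1}$ to $\mu_k$. Then $|\chi/\chi_0-1|=g/|\omega-\mu_k|$. Where this exceeds $1/2$, both roots lie within $3g$ of $\omega$, so $V_0\ge M/9$. This gives the lower bound.

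Conversely, note that $M\ge1$, and suppose that $N=N(\Sigma,\Sigma_0)>200r^2M$ for some $\Sigma_0\in\mathcal H$. A block of Lemma 4.3 that contains more than one distinct root of $\Sigma$ has $\tau_B^2\le MD_B^2$, which contradicts (18). So there are $r$ blocks, each holding one distinct root of $\Sigma$. Each then holds exactly one distinct root of $\Sigma_0$, and the multiplicities agree. This contradicts $\Sigma_0\in\mathcal H$. $\square$

## References

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.* **34**, 122–148.

Bai, Z., Chen, J. & Yao, J. (2010). On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. *Aust. N. Z. J. Stat.* **52**, 423–437.

Bordenave, C., Chafaï, D. & García-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* **182**, 1163–1181.

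Cai, T. T. & Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

Chen, J., Delyon, B. & Yao, J. (2011). On a model selection problem from high-dimensional sample covariance matrices. *J. Mult. Anal.* **102**, 1388–1398.

Dobriban, E. (2017). Sharp detection in PCA under correlations: all eigenvalues matter. *Ann. Statist.* **45**, 1810–1833.

Fanizza, M., O'Donnell, R. & Wadhwa, C. (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

Hardy, G. H., Littlewood, J. E. & Pólya, G. (1934). *Inequalities*. Cambridge University Press.

Heinrich, P. & Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46**, 2844–2870.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Kong, W. & Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247.

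Kostov, V. P. (1989). On the geometric properties of Vandermonde's mapping and on the problem of moments. *Proc. Roy. Soc. Edinburgh A* **112**, 203–211.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17**, 722–740.

Marcus, A. W., Spielman, D. A. & Srivastava, N. (2022). Finite free convolutions of polynomials. *Probab. Theory Related Fields* **182**, 807–848.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* **54**, 5113–5129.

Onatski, A., Moreira, M. J. & Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**, 1204–1231.

Qin, Y. & Li, W. (2016). Testing the order of a population spectral distribution for high-dimensional data. *Comput. Statist. Data Anal.* **95**, 75–82.

Schott, J. R. (2006). A high-dimensional test for the equality of the smallest eigenvalues of a covariance matrix. *J. Mult. Anal.* **97**, 827–843.

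Silverstein, J. W. & Choi, S. I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Mult. Anal.* **54**, 295–309.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* **2**, 101–112.

Tyler, D. E. & Yi, M. (2018). Lassoing eigenvalues. arXiv:1805.08300.

Wu, Y. & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.

Yao, J., Kammoun, A. & Najim, J. (2012). Estimation of the covariance matrix of large dimensional data. arXiv:1201.4672.
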